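# Exact Escape Exponents for Mean Field States of Discrete-Time Supralinear Networks with Frozen Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mean field theory replaces the nonlinearly transformed noise that a neuron receives from its network by a Gaussian with the same mean and covariance. We determine how long the resulting moment equations remain valid, and how they fail. The setting is a discrete-time network with transfer function $\max(x,0)^n$, $n>1$, private white noise and frozen Gaussian weights, started at a stable, non-chaotic mean field fixed point. With $N$ neurons per population, a macroscopic excursion that is cheaper than leaving the basin of attraction takes time $\exp((\Lambda+o(1))N^{1/n})$, and it requires a neuron firing at a rate of order $\sqrt N$. For typical weights we identify $\Lambda$ as the value of a finite-dimensional control problem, whose cost is set by the trial-to-trial variance of a neuron's input. We solve this problem in closed form for one population with zero-mean weights when $n\ge5/2$, or when $n\ge2$ and the drive is non-positive. In that case we also obtain the exact exponential rate of runaway activity.

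## 1. Introduction

A cortical circuit holds a pattern of activity for some time and then leaves it. Mean field theory finds such patterns as stable fixed points of a few moment equations, but it does not say how long a finite, noisy circuit keeps them. The question is most pressing when the transfer function is expansive, as in visual cortex, where it is close to a thresholded power law with exponent between about 2 and 5 [1, 14].

Chipman and Doiron [5] treat noise inside such a power law by replacing the transformed noise with a Gaussian of equal mean and covariance. They ask how good such a replacement is, note that expansive nonlinearities give the rates long tails, and propose the resulting dynamic mean field theory (DMFT) as a route to noise-dependent phase diagrams. We take up these three points together, in a heterogeneous version of their microscopic model. There the Gaussian replacement of the summed input is exact for large networks over any fixed time, and the tails of the rates decide how long it stays exact.

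Large deviation theory for random recurrent networks has been developed on fixed time intervals and at speed $N$, the network size [2, 4, 12, 15]. Van Meegen, Kühn and Helias [16] derived the weight-averaged rate function by field theory, and observed transitions between mean field states for an expansive but clipped nonlinearity. The DMFT of power-law networks was studied in [9]. For feedforward networks, Vogel [17] proved a large deviation principle up to linear growth of the nonlinearity, and pointed out that faster growth falls outside the exponential class. Related Gaussian iterations have been followed for polynomially many steps [10]. For independent noise with heavy enough tails, rare events are known to occur through one or a few large jumps [8, 13, 18]. None of these results gives an escape time for a recurrent network with frozen weights. Over such a time the same weights are reused far more often than there are weights, and an average over them can be dominated by atypical networks.

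We obtain the escape exponents for a typical network, with any number of excitatory and inhibitory populations. The fixed point must be stable and non-chaotic, but no further smallness of noise or coupling is needed. The result is a theory of Freidlin–Wentzell type [6] at speed $N^{1/n}$, valid up to the time scale on which the basin of attraction can be left. Its constants involve the variance of a neuron's input between two trials with the same weights, a quantity that the equal-time moment equations do not contain.

Section 2 sets up the network and its DMFT. Section 3 states the main theorem. Section 4 solves the one-population case and examines its noise-induced bifurcation. Section 5 derives the main theorem from two short-time estimates, which are proved in the appendices. Section 6 describes the limits of the result.

## 2. Coarse-graining the heterogeneous network

There are $p$ populations of $N$ neurons each. For $i$ in population $\alpha$ and $j$ in population $\beta$,

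$$
\begin{aligned}
x^i(t)&=\sum_jJ_{ij}\,r^j(t-1)+\mu_\alpha+\sigma_\alpha\xi^i(t),\qquad r^i(t)=\phi(x^i(t)),\\
J_{ij}&=\frac{W_{\alpha\beta}}N+\frac{g_{\alpha\beta}}{\sqrt N}\,z_{ij},\qquad \phi(x)=x_+^n .
\end{aligned}\tag{1}
$$

Here $n>1$, $\sigma_\alpha>0$, $g_{\alpha\beta}\ge0$, and $W_{\alpha\beta},\mu_\alpha$ are real. The $z_{ij}$ and $\xi^i(t)$ are independent standard Gaussians. The weights are drawn once, and $P_z$ denotes probability over the noise with $z$ fixed. This is the discrete-time network of [11], with a power-law transfer function. It is also the voltage model of [5] with private noise and random weights, discretized with a step equal to the membrane and noise time constants.

For $y\in\mathbb R^{pN}$ write

$$\langle y\rangle_\alpha=\frac1N\sum_{i\in\alpha}y^i,\qquad \|y\|_\alpha^2=\langle y^2\rangle_\alpha,\qquad\|y\|^2=\sum_\alpha\|y\|_\alpha^2 .$$

The moments of $y$ are $M[y]=(m,S)\in\mathbb R^p\times[0,\infty)^p$, with $m_\alpha=\langle y\rangle_\alpha$ and $S_\alpha=\langle y^2\rangle_\alpha$. We put $M(t)=M[r(t)]$.

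Given $M$, let $X_\alpha$ be Gaussian with mean and variance

$$h_\alpha=\mu_\alpha+\sum_\beta W_{\alpha\beta}m_\beta,\qquad s_\alpha=\sigma_\alpha^2+\sum_\beta g_{\alpha\beta}^2S_\beta .$$

The DMFT is the map

$$F(M)=\big(E\phi(X_\alpha),\,E\phi(X_\alpha)^2\big)_\alpha .$$

Put also $\gamma_\alpha(M)=E\phi'(X_\alpha)^2$ and $\chi_{\alpha\beta}(M)=\gamma_\alpha(M)g_{\alpha\beta}^2$. We assume throughout:

**(S)** $F(M^*)=M^*$, and both $DF(M^*)$ and $\chi(M^*)$ have spectral radius less than one. The initial rates $r(0)\ge0$ are deterministic, and $M(0)\to M^*$ as $N\to\infty$.

The condition on $\chi$ is the usual criterion for the absence of chaos [11].

## 3. Escape from the mean field state

### 3.1 Trial-to-trial variance

Let $X,X'$ be jointly Gaussian, each with the law of $X_\alpha$, and with $\frac12E(X-X')^2=\min(v,s_\alpha)$. Define

$$V_\alpha(M,v)=\tfrac12E\big(\phi(X)-\phi(X')\big)^2 .$$

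Consider two trials with the same weights and independent noise. Half the mean squared difference of their inputs evolves by

$$v_\alpha(t+1)=\sigma_\alpha^2+\sum_\beta g_{\alpha\beta}^2\,V_\beta\big(M(t-1),v_\beta(t)\big).\tag{2}$$

At $M=M^*$ this recursion has a unique fixed point $v^*$ (Appendix A). Since $V_\beta\le\operatorname{Var}\phi(X_\beta)$, we have $v_\alpha^*<s_\alpha(M^*)$ whenever population $\alpha$ receives any random weights.

### 3.2 Kicked moment equations

Put

$$b=N^{1/n}.$$

A neuron with input $f\sqrt b$ fires at rate $f^n\sqrt N$. It leaves the mean rate unchanged to leading order, but it adds $a=f^{2n}$ to the second moment. This raises the input variance across the network at the next step. We call $a$ a *kick*.

A *path* is a sequence $(M(t),v(t),a(t))_{t\le0}$, with $a(t)\in[0,\infty)^p$, that satisfies (2) and

$$M(t)=F(M(t-1))+(0,a(t)),\tag{3}$$

and for which $(M(t),v(t))\to(M^*,v^*)$ as $t\to-\infty$. Its cost is

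$$I=\sum_t\sum_\alpha\frac{a_\alpha(t)^{1/n}}{2v_\alpha(t)}.\tag{4}$$

For a set $A$ of moments, let $\Lambda(A)$ be the infimum of $I$ over paths with $M(0)\in A$. The cost of leaving the basin is

$$\Lambda^\dagger=\sup\{\Lambda(D^c):\ D\text{ a compact subset of the basin of attraction of }M^*\text{ under }F\}.$$

For the network, let $\tau_A$ be the first time at which $M(t)\in A$.

**Theorem 1.** *Assume (S). Then $\Lambda^\dagger>0$. Fix $0<\lambda<\Lambda^\dagger$, $\varepsilon>0$, $u>0$ and a set $A$. The following hold with probability tending to one over $z$.*

*(a) With $P_z$-probability at least $1-\varepsilon$, for all $1\le t\le e^{\lambda b}$,*

$$|M(t)-F(M(t-1))|\le C\Big(\max_i r^i(t)/\sqrt N\Big)^{2-2/n}+\varepsilon ,\tag{5}$$

*where $C$ depends only on $\lambda$ and the model.*

*(b) If $A$ is closed and $u<\min(\Lambda(A),\Lambda^\dagger)$, then*

$$P_z(\tau_A\le e^{\lambda b})\le e^{(\lambda-u)b}.$$

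*(c) If $A$ is open and $u>\Lambda(A)$, then*

$$P_z(\tau_A\le e^{\lambda b})\ge(1-\varepsilon)\min\big(1,e^{(\lambda-u)b}\big).$$

*In particular, if the interior and closure of $A$ have the same cost $\Lambda\in(0,\Lambda^\dagger)$, then*

$$\frac{\log\tau_A}{N^{1/n}}\longrightarrow\Lambda\quad\text{in probability.}$$

Part (a) says that on these time scales the DMFT makes a macroscopic error only when some neuron fires at a rate of order $\sqrt N$. Parts (b) and (c) say which macroscopic states such neurons can produce within a given time.

### 3.3 Comparison with simpler estimates

Two simpler guesses for the variance in (4) are in general wrong. One is the private noise variance $\sigma_\alpha^2$. This is too small, because the other neurons can all shift slightly in the direction of one neuron's incoming weights, at a cost of the same order $b$. The other is the DMFT variance $s_\alpha$. This is too large, because it includes a static contribution from the weights, which in a typical network is $o(\sqrt b)$ for every neuron. The correct variance $v_\alpha(t)$ lies between the two and depends on the earlier kicks.

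## 4. Bifurcation analysis for one population

Take $p=1$, $W=0$, $g>0$ and $n\ge2$. The second moment then obeys a closed equation, with

$$f(S)=EX_+^{2n},\qquad \bar m(S)=EX_+^n,\qquad X\sim\mathcal N(\mu,\sigma^2+g^2S).$$

Both functions increase strictly to infinity. The function $f$ is positive, strictly convex and superlinear.

Suppose that $f(S)<S$ for some $S$. Then there are exactly two fixed points $S^*<S^\dagger$. The basin of the first is $\{S<S^\dagger\}$, and above $S^\dagger$ the DMFT runs away to infinity. Since $\chi=\frac n{2n-1}f'$ and $f'(S^*)<1$, the spectral conditions in (S) hold automatically.

**Theorem 2.** *In this setting, with initial rates as in (S), assume that $n\ge5/2$, or that $n\ge2$ and $\mu\le0$. For $S_1>S^*$, let $\tau$ be the first time at which the population mean rate exceeds $\bar m(S_1)$, and put*

$$\Lambda=\frac{\big(\min(S_1,S^\dagger)-S^*\big)^{1/n}}{2v^*}.$$

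*For every $0<\lambda<\Lambda$,*

$$N^{-1/n}\log P_z\big(\tau\le e^{\lambda N^{1/n}}\big)\longrightarrow\lambda-\Lambda\quad\text{in probability.}$$

*If $S_1<S^\dagger$, then also $N^{-1/n}\log\tau\to\Lambda$ in probability. Moreover $\Lambda^\dagger=(S^\dagger-S^*)^{1/n}/(2v^*)$.*

The proof is in Appendix F. It shows that a single kick is optimal, although an early kick can raise $v$ and make later kicks cheaper. Large values of $S_1$ give the rate of runaway activity.

For the quadratic transfer function with $\mu=0$, we have $f(S)=\frac32(\sigma^2+g^2S)^2$. The two fixed points exist when $6g^2\sigma^2<1$, and

$$\Lambda^\dagger=\frac{(1-6g^2\sigma^2)^{1/4}}{\sqrt6\,g^2\,v^*}.$$

Noise destroys the state in a saddle-node bifurcation at $\sigma_c=1/(\sqrt6 g)$. Gaussian finite-size fluctuations of the moments would give the Kramers exponent $N(\sigma_c-\sigma)^{3/2}$. With $N\to\infty$ taken first, the true exponent is of order $\sqrt N(\sigma_c-\sigma)^{1/4}$.

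## 5. Goodness of approximation over long times

Set

$$\ell=\lceil\log^2N\rceil,\qquad L=\ell^3,\qquad\epsilon_N=e^{-\ell^2}.$$

Let $r^{[s]}$ be the solution restarted from $r(0)$ at time $s$, with the same weights and noise. Given $z$, it is a time-shifted copy of $r$ in law.

The first estimate controls a single window of time and shows that the network forgets its past.

**Proposition 3.** *Let $A$ be closed, possibly empty, and let $0<u<\min(\Lambda(A),\Lambda^\dagger)$. With probability tending to one over $z$, the following hold with $P_z$-probability at least $1-e^{-ub}$.*

1. *For $t\le2L$, the moments $M(t)$ stay in a fixed compact set disjoint from $A$, and (5) holds with $o(1)$ in place of $\varepsilon$.*
2. *$\|r(2L)-r^{[L]}(2L)\|\le\epsilon_N$.*
3. *Any solution with the same noise that is within $2\epsilon_N$ of $r$ at time $L$ stays within $\sqrt{\epsilon_N}$ of $r$ on $[L,2L]$, and is within $\epsilon_N$ of $r$ at time $2L$.*

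The second estimate produces an escape from a typical state.

**Proposition 4.** *Let $A$ be open and $u>\Lambda(A)$. There is a fixed $T$ such that, with probability tending to one over $z$ and the noise up to time $L$, every $y$ with $\|y-r(L)\|\le2\epsilon_N$ satisfies*

$$P_z\big(M(T)\in A\mid r(0)=y\big)\ge e^{-ub}.\tag{6}$$

*Proof of Theorem 1.* Positivity of $\Lambda^\dagger$ is Lemma 5(iv).

Apply Proposition 3 to every restart $r^{[kL]}$ with $kL\le e^{\lambda b}$. Outside an event of $P_z$-probability at most $e^{(\lambda-u)b}$, its conclusions hold for all of them. By induction, items 2 and 3 give

$$\|r((k+1)L)-r^{[kL]}((k+1)L)\|\le2\epsilon_N .\tag{7}$$

So $r$ is within $\sqrt{\epsilon_N}$ of $r^{[kL]}$ throughout $[(k+1)L,(k+2)L]$. Item 1 now gives (b). With $A$ empty and $\lambda<u<\Lambda^\dagger$, it gives (a), and it shows that (7) holds up to time $e^{\lambda b}$ with probability $1-o(1)$.

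For (c), take $u'\in(\Lambda(A),u)$ and put $q=e^{-u'b}$. Call $k\ge1$ *ready* if $y=r(kL)$ satisfies (6) with $u'$ in place of $u$. By (7) and Proposition 4, each $k$ with $(k+1)L\le e^{\lambda b}$ is ready with $P_z$-probability $1-o(1)$, uniformly in $k$. There are $k_N\sim e^{\lambda b}/L$ such indices.

Let $P=P_z(\tau_A\le e^{\lambda b})$. The events

$$\{\tau_A>kL,\ k\text{ is ready},\ M(kL+T)\in A\}$$

are disjoint. By the Markov property, each has probability at least $(1-o(1)-P)q$. Summing over $k$ gives

$$P\ge(1-o(1))\frac{k_Nq}{1+k_Nq},$$

which implies (c). The last assertion follows from (b) with $\lambda<u<\Lambda$, and from (c) with $\Lambda<u<\lambda$. ∎

## 6. Limits of the result

### 6.1 Time step and noise

We use discrete time, Gaussian weights and private white noise. A leak would give the moment equations memory, and colored noise would correlate kicks at different times. Neither is treated here, nor is the shared noise of [5].

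### 6.2 The edge of the basin

Theorem 1 stops at time $e^{\Lambda^\dagger b}$. For runaway activity, Theorem 2 gives the exact exponent of the probability at every earlier scale $e^{\lambda b}$. We do not prove that this probability tends to one when $\lambda>\Lambda^\dagger$. That would require control of trajectories that linger at the boundary of the basin.

### 6.3 Chaos and finite size

The forgetting argument needs the condition on $\chi$ at the fixed point, although an escape path may pass through states where it fails. All statements concern leading exponents at fixed parameters. We give no bound on how large $N$ must be.

## 7. Conclusion

In these networks the Gaussian mean field theory is accurate for a stretched-exponential time, whose order decreases as the nonlinearity becomes steeper. Its failures come from individual neurons in the tail of the rate distribution. They are described by the same moment equations with one extra variable per population, the trial-to-trial variance. This attaches a computable barrier to each stable, non-chaotic point of a noise-dependent phase diagram. Continuous time and colored noise are the natural next cases.

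## Appendix A. The deterministic equations

For jointly Gaussian $X,X'$ with fixed marginals and covariance $q$, integration by parts gives

$$0\le\partial_qE\phi(X)\phi(X')=E\phi'(X)\phi'(X')\le\big(E\phi'(X)^2\,E\phi'(X')^2\big)^{1/2}.\tag{8}$$

So $V_\alpha$ is nondecreasing in $v$, with slope at most $\gamma_\alpha$. For equal marginals, (8) also gives

$$E(\phi(X)-\phi(X'))^2\le E\phi'(X)^2\;E(X-X')^2 .\tag{9}$$

All input variances are bounded below. Hence $F$ is smooth, and $E\phi(X)\phi(X')$ is locally Lipschitz in the means, variances and covariance.

By (S) we can fix $\theta<1$, a norm $|\cdot|_*$, weights $\pi_\alpha>0$ and a closed $|\cdot|_*$-ball $B$ about $M^*$ on which

$$\|DF\|_*\le\theta,\qquad\sum_\alpha\pi_\alpha\chi_{\alpha\beta}\le\theta^2\pi_\beta .\tag{10}$$

While $M\in B$, recursion (2), written for the vector $(V_\alpha)$, contracts the norm $\sum_\alpha\pi_\alpha|\cdot|$. This gives the existence and uniqueness of $v^*$.

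Let $D$ be a compact neighborhood of $M^*$ in the basin. An *approximate path* is an $N$-dependent sequence $(M(t),a(t))_{0\le t\le T}$ with the following properties:

- $M(0)\to M^*$, and $M(t)\in D$ for $t<T$;
- $a\ge0$, and (3) holds up to an error that is $o(1)$ uniformly in $t$.

The length $T$ may depend on $N$. The cost is (4), summed over $1\le t\le T$, with $v$ defined by (2) from $v_\alpha(1)=\sigma_\alpha^2$. This $v$ is bounded in terms of $D$.

A time $t$ is *$\varepsilon$-quiet* if $|M(t-1)-M^*|_*\le\varepsilon$ and $|a(t)|\le\varepsilon$.

**Lemma 5.**

*(i) For each $\varepsilon>0$ and large $N$, approximate paths of bounded cost have a bounded number of times that are not $\varepsilon$-quiet.*

*(ii) If $A$ is closed and $u<\Lambda(A)$, then for large $N$ approximate paths of cost at most $u$ stay a fixed positive distance from $A$.*

*(iii) Take a path of finite cost. Keep only its kicks after time $-T$, and start from $M(-T)=M^*$ with $v(1-T)$ equal to $\sigma^2$ or $v^*$. As $T\to\infty$, the endpoint and the cost converge to those of the original path.*

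*(iv) $\Lambda^\dagger>0$.*

*Proof.* (i) The iterates of $F$ converge to $M^*$ uniformly on $D$. So there are $k$ and $\varepsilon'\in(0,\varepsilon)$ such that any $k$ steps from $D$, with kicks and errors at most $\varepsilon'$, end within $\varepsilon$ of $M^*$. Bounded cost allows only boundedly many kicks larger than $\varepsilon'$.

(ii) Otherwise there are approximate paths of cost at most $u$ whose endpoints approach $A$. Extend them to negative times by $M=M^*$ and $a=0$. Replace $v$ by the solution of (2) started from $v^*$. By monotonicity, this does not increase the cost.

Shift each endpoint to time $0$ and take a pointwise subsequential limit. The limit satisfies (2) and (3), ends in $A$, and has cost at most $u$ by Fatou's lemma. Its kicks tend to zero as $t\to-\infty$. Hence $M(t)\to M^*$ as in (i), and $v(t)\to v^*$ by contraction. This contradicts $u<\Lambda(A)$.

(iii) Before some fixed time, the original path lies in the ball with half the radius of $B$. Contraction up to that time, and continuity afterwards, give convergence of $M(t)$ and $v(t)$ for each $t$. The costs converge by dominated convergence, since $v_\alpha\ge\sigma_\alpha^2$ and $\sum a_\alpha(t)^{1/n}<\infty$.

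(iv) By (10), a path can leave $B$ only through a kick of size bounded below. At that time $v$ is bounded above. ∎

## Appendix B. Gaussian equivalents in a finite network

We call a quantity *polylog* if it is bounded by a fixed power of $\log N$. A *computation* is a polylog list of vectors $y_1,y_2,\ldots\in\mathbb R^{pN}$. Each must be a measurable function of polylog many independent noise vectors and of the earlier products $Jy_k$. Several trajectories of length $2L$, listed in order of time, form a computation.

The next lemma is the conditioning argument of [3].

**Lemma 6.** *For every computation there are independent standard Gaussian vectors $G^i\in\mathbb R^d$, with $d$ polylog, with the following property. Each input $x=Jy+\mu+\sigma\xi$ formed from a listed $y$ and one of the noise vectors satisfies*

$$x^i=h_\alpha(M[y])+w_\alpha\cdot G^i\qquad(i\in\alpha)$$

*for a random $w_\alpha\in\mathbb R^d$. For two such inputs,*

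$$w_\alpha\cdot w'_\alpha=\sum_\beta g_{\alpha\beta}^2\langle yy'\rangle_\beta+\sigma_\alpha^2\,\mathbf 1\{\text{same noise vector}\}.\tag{11}$$

*Proof.* In each population $\beta$, apply Gram–Schmidt to the restrictions of $y_1,y_2,\dots$. If a vector is already in the span, choose any new orthogonal unit vector measurably. Call the results $e_{\beta k}$.

Given the noise and the products $ze_{\beta l}$ for $l<k$, the vectors $e_{\beta k}$ are known and orthogonal to the earlier ones. So the entries of the $ze_{\beta k}$ are again independent standard Gaussians. Let $G^i$ list the numbers $(ze_{\beta k})^i$ and the noise variables of neuron $i$. Expanding $y$ in the $e_{\beta k}$ gives both formulas. ∎

The *Gaussian equivalent* of $x$ is $\hat x_\alpha=h_\alpha+w_\alpha\cdot G$, with $G$ a fresh standard Gaussian. Expectations involving $\hat x$ are over $G$ only.

Fix $\delta=(n-1)/(n(4n+6))$, so that $b=N^{1-(4n+6)\delta}$ and $4n\delta<1$. Define the *outliers* and their energy by

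$$\mathcal O=\{i:|G^i|>N^\delta\},\qquad H=\frac1{2b}\sum_{i\in\mathcal O}|G^i|^2 .$$

**Lemma 7.** *We have $P(\mathcal O\neq\emptyset)\to0$, and $P(H\ge u)\le e^{-(u-o(1))b}$ for fixed $u>0$. Moreover, outside an event of probability $e^{-bN^\delta}$,*

$$\Big|\frac1N\sum_{i\in\alpha\setminus\mathcal O}\varphi(G^i)-E\varphi(G)\Big|\le N^{-\delta}\tag{12}$$

*simultaneously for all $\alpha$ and all $\varphi$ of the forms*

$$\phi(x),\quad\phi(x)\phi(x'),\quad\phi'(x)x'',\quad\phi(x)\phi'(x)x'',\quad\phi'(x)\phi'(x')(x'')^2 .$$

*Here $x,x',x''$ are affine functions of $G$ with coefficients of norm at most $\log N$. The same holds with the sum weighted by $r^i(0)$ and the expectation multiplied by $\langle r(0)\rangle_\alpha$.*

*Proof.* The first claim is a union bound. For fixed $\varepsilon\in(0,1)$,

$$E\big[e^{(1-\varepsilon)|G|^2/2};\,|G|>N^\delta\big]\le e^{-\varepsilon N^{2\delta}/4}(\varepsilon/2)^{-d/2}=o(1/N).$$

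Hence $Ee^{(1-\varepsilon)bH}\le2$, which gives the second claim.

On $|G|\le N^\delta$, each $\varphi$ is bounded by $N^{2n\delta}$ times a polylog factor. Its expectation outside this ball is smaller than any power of $N$. For one $\varphi$, Hoeffding's inequality bounds the probability of an error $N^{-\delta}/2$ by $2\exp(-bN^{4\delta}/\text{polylog})$. This also holds with weights, since $\|r(0)\|$ is bounded.

The functions are Hölder in their coefficients, with constants polynomial in $N$. A union bound over a net of size $\exp(\text{polylog})$ finishes the proof. ∎

Call a computation *$K$-regular* if (12) and its weighted form hold and $H\le K$. For large $N$, this fails with probability at most $e^{-(K-1)b}$. Below, $K$ is fixed and the constants $C$ may depend on it.

Split the transfer function as

$$\phi=\psi+c,\qquad\psi=\min(\phi,N^{2n\delta}).$$

A set is *sparse* if it has at most $bN^{-\delta}$ elements, and a vector is sparse if its support is. The restriction of $\psi(x)$ to a sparse set has norm at most $N^{-3\delta}$.

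In a regular computation $\mathcal O$ is sparse. For inputs with bounded coefficients, $c(x)$ is supported in $\mathcal O$. Let $y=\psi(x)+c_1$ and $y'=\psi(x')+c_2$, where $x,x'$ are such inputs and $c_1,c_2$ are any sparse vectors of bounded norm. Then (12) and Cauchy–Schwarz give

$$
\begin{aligned}
\langle y\rangle_\alpha&=E\phi(\hat x_\alpha)+O(N^{-\delta}),\\
\langle yy'\rangle_\alpha&=E\phi(\hat x_\alpha)\phi(\hat x'_\alpha)+\langle c_1c_2\rangle_\alpha+O(N^{-\delta}).
\end{aligned}\tag{13}
$$

So the network obeys (3) up to $O(N^{-\delta})$, with kicks $a_\alpha(t)=\|c(x(t))\|_\alpha^2$, as long as its moments are bounded. Since $b^n=N$, we have $a_\alpha\le\sum_{i\in\alpha\cap\mathcal O}((x^i)_+^2/b)^n$. Therefore

$$a_\alpha^{1/n}\le\frac1b\sum_{i\in\alpha\cap\mathcal O}(x^i)^2\le CH,\qquad a_\alpha\le C\Big(\max_ir^i/\sqrt N\Big)^{2-2/n}.\tag{14}$$

**Lemma 8.** *There are $\theta'<1$, $\varepsilon_0>0$ and a distance $\mathsf d(y,y')$, comparable to $\|y-y'\|$ on bounded sets, with the following property. In a $K$-regular computation, let listed vectors $y,y'$ of bounded norm be mapped to $r,r'$ by one step of (1) with the same noise. Then*

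$$\mathsf d(r,r')\le C\,\mathsf d(y,y').$$

*If the step is $\varepsilon_0$-quiet for both, then $C$ may be replaced by $\theta'$.*

*Proof.* Put $\varrho_\alpha=\|y-y'\|_\alpha$, $\varrho=\|y-y'\|$ and $\Delta=M[y]-M[y']$. Then $|\Delta|\le C\varrho$, and $x-x'$ is affine with coefficients $O(\varrho)$.

For the outliers, let $P=\max_i\max(x^i,x'^i,0)/\sqrt b$. Then

$$\|(r-r')\mathbf 1_{\mathcal O}\|^2\le\frac{n^2}N(P\sqrt b)^{2n-2}\sum_{i\in\mathcal O}(x^i-x'^i)^2\le CP^{2n-2}\varrho^2 .$$

Always $P\le C$. At a step that is $\varepsilon$-quiet for both, $P\le C\varepsilon^{1/(2n)}+o(1)$.

For the other neurons, write $\phi(x)-\phi(x')$ and $\phi(x)^2-\phi(x')^2$ as integrals of derivatives along the segment from $x'$ to $x$. Apply (12) with $x''=(x-x')/\varrho$. These neurons contribute

$$F(M[y])-F(M[y'])+O(N^{-\delta}\varrho)$$

to $M[r]-M[r']$, and

$$E(\phi(\hat x_\alpha)-\phi(\hat x'_\alpha))^2+O(N^{-\delta}\varrho^2)$$

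to $\|r-r'\|_\alpha^2$. Shift and rescale $\hat x'_\alpha$ so that it has the law of $\hat x_\alpha$. This changes $\hat x_\alpha'$ and $\phi(\hat x'_\alpha)$ by $O(|\Delta|)$ in $L^2$.

Using (9) and (11), and writing $\kappa=C(P^{n-1}+N^{-\delta/2})$, we obtain

$$
\begin{aligned}
|M[r]-M[r']|_*&\le|F(M[y])-F(M[y'])|_*+\kappa\varrho,\\
\|r-r'\|_\alpha&\le\Big(\sum_\beta\chi_{\alpha\beta}(M[y])\varrho_\beta^2\Big)^{1/2}+C|\Delta|_*+\kappa\varrho .
\end{aligned}
$$

Take $\mathsf d=|\Delta|_*+\eta(\sum_\alpha\pi_\alpha\varrho_\alpha^2)^{1/2}$. The first claim is immediate. The second follows from (10), on choosing first $\eta$ and then $\varepsilon_0$ small. ∎

We also need a crude bound that holds for all perturbations at once. With probability tending to one, $J$ has bounded operator norm. On that event:

**(R)** Within distance one of a trajectory of bounded norm, the derivative of the one-step map is bounded by $N^C$. It is Hölder with exponent $\min(1,n-1)$ and constant $N^C$.

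## Appendix C. Repeated trials

Consider polylog many trials $y^\rho$, all started from $r(0)$, with

$$y^\rho(t)=\psi(x^\rho(t))+c^\rho(t)\ge0,\qquad x^\rho(t)=Jy^\rho(t-1)+\mu+\sigma\xi^\rho(t).$$

They coincide, and share their noise, up to a time $t_0\ge0$. Afterwards their noises are independent. The vectors $c^\rho(t)$ are sparse and bounded, with $\|c^\rho(t)-c^0(t)\|\le N^{-\delta}$.

Put $M(t)=M[y^0(t)]$, and define $v$ by (2) from $v_\alpha(t_0+1)=\sigma_\alpha^2$.

**Lemma 9.** *Suppose that the trials form a $K$-regular computation. Let $T\le2L$. Suppose that $M(t)$ is bounded for $t<T$, and that it lies in the ball with half the radius of $B$ for all but boundedly many such $t$. Then, for $t_0<t,t'\le T$,*

$$w^\rho_\alpha(t)\cdot w_\alpha^{\rho'}(t')=q_\alpha(t,t')+v_\alpha(t)\,\mathbf 1\{\rho=\rho',\,t=t'\}+O(N^{-\delta}),\tag{15}$$

*where $q$ does not depend on $\rho,\rho'$.*

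*Proof.* We use one observation three times. Suppose that $e_t\le k_te_{t-1}+CN^{-\delta}$, where the $k_t$ are bounded and all but boundedly many are at most $\theta$. If $e_0=O(N^{-\delta})$, then $e_t=O(N^{-\delta})$ uniformly in $t$.

*Marginals.* By (13) and (10), the observation applies inductively to $|M[y^\rho(t)]-M(t)|_*$. So the means and variances of the $\hat x^\rho_\alpha(t)$ agree across trials up to $O(N^{-\delta})$.

*Unequal times.* Let $o_\alpha(t,t')$ be the oscillation of $\langle y^\rho(t)y^{\rho'}(t')\rangle_\alpha$ over all pairs $\rho,\rho'$. The weighted form of (12) gives $o_\alpha(t,0)=O(N^{-\delta})$. For $t\ne t'$ the noise term in (11) is absent. So (13) and (8) give

$$o_\alpha(t,t')\le\sqrt{\gamma_\alpha(M(t-1))\,\gamma_\alpha(M(t'-1))}\,\sum_\beta g_{\alpha\beta}^2\,o_\beta(t-1,t'-1)+CN^{-\delta}.$$

Bound the geometric mean by the arithmetic mean. By (10), the observation applies to $\sum_\alpha\pi_\alpha o_\alpha$ along each diagonal. With (11), this proves (15) for $t\neq t'$.

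*Equal times.* For $\rho\neq\rho'$ put $\tilde v_\alpha(t)=\frac12|w^\rho_\alpha(t)-w^{\rho'}_\alpha(t)|^2$. The rates are nonnegative, so (11) gives $\tilde v_\alpha(t)\le s_\alpha(M(t-1))+O(N^{-\delta})$. By (11) and (13), $\tilde v$ satisfies (2) up to $O(N^{-\delta})$, and $\tilde v(t_0+1)=\sigma^2$. The observation gives $\tilde v=v+O(N^{-\delta})$. This proves (15) with $q_\alpha(t,t)=s_\alpha(M(t-1))-v_\alpha(t)$. ∎

Let a bar denote the average over trials $1,\dots,\ell$. For trials $\rho,\rho'$ outside this average, $q$ cancels:

$$(w_\alpha^\rho-\bar w_\alpha)(t)\cdot(w_\alpha^{\rho'}-\bar w_\alpha)(t')=\big(\mathbf 1_{\rho=\rho'}+\ell^{-1}\big)v_\alpha(t)\mathbf 1_{t=t'}+O(N^{-\delta}).\tag{16}$$

## Appendix D. Proof of Proposition 3

Choose $u<u''<u'<\min(\Lambda(A),\Lambda^\dagger)$. Choose a compact neighborhood $D$ of $M^*$ in the basin with $\Lambda(\overline{D^c})>u'$, and set $K=u'+3$.

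Let $T$ be the smaller of $2L$ and the first exit time of $M(t)$ from $D$. Let $I_N$ be the cost of the network's own kicks $a_\alpha(t)=\|c(x(t))\|_\alpha^2$ up to time $T$. In a regular computation, these kicks and moments form an approximate path.

### D.1 The cost of the kicks

We claim that, with probability tending to one over $z$,

$$P_z(I_N\ge u')\le e^{-u''b}.\tag{17}$$

The idea is to subtract the static part of each input. We estimate it from auxiliary trials that receive the same kicks.

Take $\ell$ auxiliary noise sequences. A *pattern* is a sparse set $U$ together with vectors $c(1),\dots,c(2L)$ that are supported in $U$ and have integer entries in $[0,N]$. There are at most $\exp(bN^{-\delta}\,\text{polylog})$ patterns.

For a fixed pattern, run the trials $y^\rho(t)=\psi(x^\rho(t))+c(t)$ from $r(0)$. In their computation, $\sum_{i\in U}|G^i|^2$ is chi-squared with $d|U|$ degrees of freedom. It exceeds $bN^{-\delta/2}$ with probability at most $2^{d|U|/2}\exp(-bN^{-\delta/2}/4)$. A union bound shows that the following event $\mathcal G$ has probability tending to one:

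$$\sum_{i\in U}x^{\rho,i}(t)^2\le bN^{-\delta/3}\quad\text{for all patterns and all }\rho,t\text{ with }\|y^\rho(t-1)\|\le\log N .$$

The event $\mathcal G$ depends only on $z$ and the auxiliary noise.

Now form one computation from the true trajectory $y^0=r$ and the auxiliary trials driven by $c^\rho(t)=\lfloor c(x(t))\rfloor$, with $t_0=0$. Stop at $T'$, the smaller of $T$ and the first time at which the accumulated cost reaches $u'$. Suppose that this computation is $K$-regular and that $\mathcal G$ holds.

By Lemma 5(i), applied up to time $T'-1$, the hypotheses of Lemma 9 hold. By (16), the vectors $(w^0_\alpha-\bar w_\alpha)(t)/\sqrt{v_\alpha(t)}$, for $t\le T'$, have a Gram matrix of norm $1+o(1)$. Hence for each $i\in\alpha$,

$$\sum_{t\le T'}\frac{\big((w_\alpha^0-\bar w_\alpha)(t)\cdot G^i\big)^2}{v_\alpha(t)}\le(1+o(1))|G^i|^2 .$$

Up to time $T'$, the auxiliary trials are those of a pattern with $U=\mathcal O$. So $\mathcal G$ gives

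$$\sum_{i\in\mathcal O}\sum_{t\le T'}\bar x^i(t)^2=o(b).$$

Finally, $x^i(t)=(w_\alpha^0-\bar w_\alpha)(t)\cdot G^i+\bar x^i(t)+O(N^{-\delta})$. By (14) and the triangle inequality, the cost up to $T'$ is at most

$$\frac1{2b}\sum_\alpha\sum_{i\in\alpha\cap\mathcal O}\ \sum_{t\le T'}\frac{x^i(t)^2}{v_\alpha(t)}\le H+o(1).$$

Lemma 7 now gives $P(\mathcal G\cap\{I_N\ge u'\})\le e^{-(u'-o(1))b}$. Given $z$, these two events are independent. So the left side equals $E[\mathbf 1_{\mathcal G}P_z(I_N\ge u')]$, and Markov's inequality proves (17).

### D.2 Forgetting the past

We will require polynomially many computations to be $K$-regular. By a union bound and Markov's inequality, with probability tending to one over $z$, this fails with $P_z$-probability at most $e^{-u'b}$. We also require the cost to be less than $u'$ for both $r$ and $r^{[L]}$. By (17), the total failure probability is at most $e^{-ub}$.

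*Item 1.* Apply Lemma 5(ii) to the closed set $A\cup\overline{D^c}$. It shows that $T=2L$ and that $M(t)$ stays a fixed distance from $A$. The bound (5) follows from (13) and (14).

*Item 2.* Both $r$ and $r^{[L]}$ stay in $D$. By Lemma 5(i), all but boundedly many times are $\varepsilon_0$-quiet for both. Lemma 8, applied to their joint computation, bounds their distance at time $2L$ by $C\theta'^L\le\epsilon_N$.

*Item 3.* For $s=L,L+\ell,\dots,2L-\ell$, let $\Phi_s$ be the $\ell$-step map from time $s$. By (R), a solution within $2\epsilon_N$ of $r(s)$ stays within $N^{C\ell}\epsilon_N\le\sqrt{\epsilon_N}$ of $r$ for $\ell$ steps. Also by (R), $D\Phi_s$ varies by less than any power of $N$ on that ball.

For each $s$ and each neuron $i$, add $\epsilon_N$ to $r^i(s)$. Form the computation of $r$ together with this one perturbed trajectory. The perturbed trajectory is $\varepsilon_0$-quiet whenever $r$ is $\varepsilon_0/2$-quiet. By Lemma 8, the perturbation shrinks by a factor $C\theta'^\ell$ in $\ell$ steps.

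Thus every column of $D\Phi_s(r(s))$ is smaller than any power of $N$. It follows that $\Phi_s$ is $\frac12$-Lipschitz on the whole ball of radius $2\epsilon_N$ about $r(s)$. Iterating over $s$ proves item 3. ∎

## Appendix E. Proof of Proposition 4

By Lemma 5(iii), there is a solution of (2) and (3) on the times $L<t\le L+T$, with $T$ fixed, that starts from $M^*$ and $v=\sigma^2$, ends in $A$, and has cost $I<u$. Let $U$ contain one neuron from each population. For $i\in U\cap\alpha$, put $f^i(t)=a_\alpha(t)^{1/(2n)}$. Take $K=2u+3$.

With probability tending to one, the computation up to time $L$ has no outliers. Then $c(x(t))=0$ and $M(t)=M^*+o(1)$ for $t\le L$, by (13) and (10). We work on the event that these two conclusions hold.

### E.1 Clamped trials

A *clamped trial* $y$ equals $r$ up to time $L$. Afterwards it follows

$$y^i(t)=\psi(x^i(t))\quad(i\notin U),\qquad y^i(t)=\phi\big(\sqrt b\,f^i(t)\big)\quad(i\in U),$$

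where $x(t)=Jy(t-1)+\mu+\sigma\xi(t)$. After time $L$, its rates use neither the rows $z^i$ nor the noise of the neurons in $U$. Let $\bar y$ be the average of $\ell$ auxiliary clamped trials.

Let $\Pi$ be the projection onto the span of the Gram–Schmidt vectors used up to time $L$. Let $\mathcal F$ be generated by the noise up to time $L$, the auxiliary noise, the rows outside $U$, and the vectors $\Pi z^i$ for $i\in U$. With $z'$ an independent copy of $z$, put

$$\tilde z^i=(1-\Pi)z^i+\Pi z'^i\qquad(i\in U).$$

By the conditioning in Lemma 6, $\tilde z$ is standard Gaussian and independent of $\mathcal F$.

Let $y$ be the clamped trial driven by the true future noise. Given $\mathcal F$, it is a function of the future noise $\omega$ outside $U$. For $i\in U\cap\alpha$ define

$$Y^i(t)=\sum_\beta\frac{g_{\alpha\beta}}{\sqrt N}\sum_{j\in\beta}\tilde z_{ij}\,(y^j-\bar y^j)(t-1)+\sigma_\alpha\xi^i(t).$$

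With probability tending to one, $|\Pi(z^i-\tilde z^i)|$ and the sums $N^{-1/2}\sum_{j\in\beta}\tilde z_{ij}\bar y^j(t)$ are polylog. On that event, $x^i(t)-Y^i(t)$ is polylog for every $\omega$ for which $y$ is bounded.

Given $\mathcal F$ and $\omega$, the vector $Y$ is centered Gaussian. Call $\omega$ *good* if:

- the covariance of $Y$ is $\operatorname{diag}(v_\alpha(t))+o(1)$;
- the moments of $y$ follow the chosen solution up to $o(1)$;
- $c(x^i(t))=0$ for all $i\notin U$ and $L<t\le L+T$.

The $o(1)$ terms are fixed deterministic sequences. By (13), (16) and the first claim of Lemma 7, $P(\omega\text{ is good}\mid\mathcal F)\ge\frac12$ with probability tending to one.

For two independent copies of the future noise, (16) also shows that the cross-covariance of $Y$ and $Y'$ is $o(1)$ whenever their joint computation is $K$-regular. By Markov's inequality, with probability tending to one, the conditional probability that this fails is at most $e^{-(K-2)b}$.

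### E.2 A second moment argument

We combine a second moment bound with concentration, a device used by Frieze [7]. For small $\varepsilon>0$ put

$$Z_\varepsilon(\tilde z)=P\big(\omega\text{ is good},\ |Y-\sqrt b\,f|_\infty\le\varepsilon\sqrt b\ \big|\ \mathcal F,\tilde z\big).$$

Since $\sum_{i,t}f^i(t)^2/(2v_\alpha(t))=I$, Gaussian estimates in a fixed dimension give

$$E[Z_\varepsilon\mid\mathcal F]\ge e^{-(I+o(1))b},\qquad E[Z_\varepsilon^2\mid\mathcal F]\le e^{-(2I-C\varepsilon)b}+e^{-(K-2)b}.$$

By the Paley–Zygmund inequality, the set of $\tilde z$ on which $Z_\varepsilon\ge\frac12E[Z_\varepsilon\mid\mathcal F]$ has Gaussian measure at least $e^{-C\varepsilon b}$.

Gaussian concentration states that the distance to a set of measure at least $e^{-k}$ exceeds $\sqrt{2k}+t$ with probability at most $e^{-t^2/2}$. So, with probability tending to one, $\tilde z$ lies within $C\sqrt{\varepsilon b}$ of this set. For good $\omega$, moving $\tilde z$ by that distance changes $Y$ by at most $C\sqrt{\varepsilon b}$. Hence, with probability tending to one,

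$$Z_{C\sqrt\varepsilon}(\tilde z)\ge e^{-(I+o(1))b}.\tag{18}$$

### E.3 Removing the clamp

On the event counted in (18), we have $\|\phi(x(t))-y(t)\|\le C\sqrt\varepsilon$ for $L<t\le L+T$.

Run the true network with the same noise. With probability tending to one, the joint computation of $r$ and $y$ is $K$-regular except on an event of conditional probability $e^{-(K-2)b}$. This is negligible compared with (18). The first claim of Lemma 8 gives

$$\|r(t)-y(t)\|\le C\|r(t-1)-y(t-1)\|+C\sqrt\varepsilon .$$

So $M(L+T)$ is within $C\sqrt\varepsilon$ of the chosen endpoint, with $C$ independent of $\varepsilon$. By (R), the same is true for every solution started within $2\epsilon_N$ of $r(L)$. Since $A$ is open and $I<u$, taking $\varepsilon$ small proves (6). ∎

## Appendix F. Proof of Theorem 2

We show that for $S^*<S_1\le S^\dagger$,

$$\Lambda(\{S>S_1\})=\frac{(S_1-S^*)^{1/n}}{2v^*}.\tag{19}$$

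A single kick gives the upper bound. For the lower bound, Lemma 5(iii) lets us consider finite paths with $S(0)=S^*$ and $v(1)=v^*$.

### F.1 Growth of the variance

Let $c_n=n(2n-1)(n-1)(2n-3)$. Then

$$f''(S)=g^4c_n\,EX_+^{2n-4},$$

where $x_+^0$ means $\mathbf 1_{x>0}$. The expectation is nondecreasing in the variance $s$ of $X$. For $n\ge5/2$ this follows from convexity. For $\mu\le0$ it holds because $(\mu+\sqrt sZ)_+$ is nondecreasing in $s$. So $f'$ is convex.

We claim that at fixed $w=\frac12E(X-X')^2\in(0,s]$,

$$\partial_s\,E\phi'(X)\phi'(X')\le c_nEX_+^{2n-4}.\tag{20}$$

Write $X=Y+Y'$ and $X'=Y-Y'$, with $Y\sim\mathcal N(\mu,s-w/2)$ and $Y'\sim\mathcal N(0,w/2)$ independent. The left side of (20) is $\frac12E\,\Gamma''(Y)$, where

$$\Gamma(y)=E\phi'(y+Y')\phi'(y-Y').$$

This function vanishes for $y\le0$. Let $P(t)=P(|Z|<t)$ for a standard Gaussian $Z$, and let $\zeta\in(0,1)$ have tail $P(\zeta>x)=(1-x^2)^{n-1}$. For $y>0$, put $t=y\zeta/\sqrt{w/2}$. Then $\Gamma(y)=n^2y^{2n-2}EP(t)$. Using $P''=-tP'$, we get

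$$\tfrac12\Gamma''(y)=n^2(n-1)\,y^{2n-4}\,E\Big[(2n-3)P+\Big(2-\frac{t^2}{2n-2}\Big)tP'\Big].$$

The function $P+(2-t^2/2)tP'$ has derivative $\frac12(t^2-1)(t^2-6)P'$ and tends to $1$. Its maximum is at $t=1$ and is less than $1.41$. Also $t^3P'<1$. So the bracket is at most

$$1.41+2(n-2)+\tfrac12(n-2)\le\tfrac32(2n-3).$$

Since $\frac32n\le2n-1$, we have $\frac12\Gamma''(y)\le c_ny_+^{2n-4}$. As $Y$ has smaller variance than $X$, (20) follows.

By (8), $\partial_vV=E\phi'(X)\phi'(X')$ and $g^2\partial_vV\le\chi\le f'$. Integrate (20) over $w\in(0,v^*)$ and from $S^*$ to $S\ge S^*$. This gives

$$\sigma^2+g^2V(S,v)\le v^*+v^*\big(f'(S)-f'(S^*)\big)+f'(S)\,(v-v^*)_+ .\tag{21}$$

For $S^*\le S<S_1$, put

$$k(S)=\frac{S_1-f(S)}{S_1-S}.$$

This is at least the slope of the chord of $f$ over $[S,S^\dagger]$, so $k(S)\ge\max(1,f'(S))$. The chord over $[S^*,S^\dagger]$ has slope one. Convexity of $f'$ therefore gives

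$$k(S)-1\ge\int_0^1\Big[f'\big(xS+(1-x)S^\dagger\big)-f'\big(xS^*+(1-x)S^\dagger\big)\Big]dx\ge\tfrac12\big(f'(S)-f'(S^*)\big).$$

Stop the path at the first time $T$ with $S(T)\ge S_1$, and reduce the last kick so that $S(T)=S_1$. Put $k_t=\prod_{j<t}k(S(j))$, with $k_0=1$. Induction with (21) gives $v(t+1)\le v^*(2k_t-1)$. Since $k_t$ is nondecreasing,

$$v(t)\le v^*(2k_t-1)\qquad(1\le t\le T).\tag{22}$$

### F.2 One kick is optimal

Let $\Delta=S_1-S^*$ and

$$A_t=1-\frac{S_1-S(t)}{\Delta\,k_t}.$$

Then $A_0=0$, $A_T=1$ and $a(t)=\Delta k_t(A_t-A_{t-1})$. Since $f(S(t-1))\ge S^*$, we also have $k_t(1-A_{t-1})\le1$. So (22) gives $v(t)\le v^*k_t(1+A_{t-1})$.

Write $\nu=1/n\le\frac12$, $A=A_{t-1}$ and $A'=A_t$. Then

$$\frac{v^*a(t)^\nu}{\Delta^\nu v(t)}\ \ge\ \frac{1-A}{1+A}\Big(\frac{A'-A}{1-A}\Big)^\nu\ \ge\ (1-A^\nu)\Big(\frac{A'-A}{1-A}\Big)^\nu\ \ge\ A'^\nu-A^\nu .$$

The second inequality uses $(1-A)/(1+A)\ge1-\sqrt A\ge1-A^\nu$. The third holds because $(A'^\nu-A^\nu)/(A'-A)^\nu$ is nondecreasing in $A'$. Summing over $t$ shows that the cost is at least $\Delta^\nu/(2v^*)$. This proves (19).

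For $S_1>S^\dagger$ the cost equals its value at $S^\dagger$, because any state above $S^\dagger$ runs away without further kicks. The cost is continuous in $S_1$, so $\{S>S_1\}$ and $\{S\ge S_1\}$ have the same cost. Along a path $m(t)=\bar m(S(t-1))$, so the sets $\{m>\bar m(S_1)\}$ and $\{m\ge\bar m(S_1)\}$ have this cost too. Exhausting the basin by rectangles gives the formula for $\Lambda^\dagger$. Theorem 2 now follows from Theorem 1. ∎
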